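\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Repeated labels and computationally tractable noise\\
in multiclass linear classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier with two classes can be learned in polynomial time under
random classification noise. With three or more classes the problem is hard for
statistical query algorithms, even if the noise matrix is known and the true
class is more probable than every other label by a gap $\sigma$. We determine
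how many labels per example are needed to remove this hardness. If each
annotator is correct with probability at least $1/q$, then $34q$ labels suffice
for polynomial-time, distribution-free learning for every fixed $q$, whatever
the number of classes and the gap. This remains true when the votes are
overdispersed. The order $q$ is optimal, since with $m$ labels in dimension $d$
the statistical query complexity can be $d^{\Omega(q/m)}$. If the running time
must be polynomial in all parameters at once, the answer changes to
$\sigma^{-2+o(1)}$. A corrected plurality vote succeeds with $8/\sigma^{2}$
labels, no efficient statistical query algorithm succeeds with
$\sigma^{-2}/\log^{7}(1/\sigma)$ labels, and under the learning with errors
assumption no efficient algorithm of any kind succeeds with $\sigma^{-2+\eta}$
labels for a fixed $\eta>0$. One label per example is statistically sufficient,
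but a fully polynomial learner needs almost enough labels to identify the true
class of each example.
\end{abstract}

\section{Introduction}
Training sets for multiclass problems are often built by showing each item to
several annotators. The statistical value of this practice has been debated,
because the same budget could buy single labels for more items (Sheng et al.,
2008; Dorner and Hardt, 2024). Its computational value has received less
attention. With two classes and class-conditional noise, repetition is not needed
for tractability, as a linear classifier can be learned from single labels in
polynomial time (Blum et al., 1998). Diakonikolas et al.\ (2025a) showed that
this is special to two classes, by proving a superpolynomial statistical query
lower bound for three.

An example of the type that they use is the noise matrix
\[
H=\begin{pmatrix}0.6&0&0.4\\0&0.6&0.4\\0.3&0.3&0.4\end{pmatrix},
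\]
whose rows give the distribution of a label for each true class. In every row the
true class is the most probable label. However, the third row is the average of
the other two, so a single label cannot tell the third class from an equal mixture
of the first two. A second label removes the ambiguity, because only the third
class can receive one vote for each of the first two labels. The general problem
is to find the number $m$ of labels per example at which learning becomes
tractable. Two sufficient values follow from standard arguments. With $k$ classes,
$k-1$ labels make the class-conditional distributions linearly independent,
although possibly with exponentially poor conditioning. If the true class leads
every other label by $\sigma$, then $O(\sigma^{-2})$ labels identify it with good
probability. As far as we know, it has not been shown that more than two labels
are ever necessary.

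We show that there are two thresholds. The first is of order $q$, where $1/q$ is a
lower bound on the accuracy of an annotator. It marks the point at which the
dependence on the dimension becomes a fixed polynomial. The second is
$\sigma^{-2}$, up to logarithmic factors. It marks the point at which the
dependence on all parameters becomes polynomial. Between the two, the price of a
fixed polynomial dependence on the dimension is $(m\sigma^{2})^{-\Theta(q)}$, up
to a factor $q^{O(q)}$. All of the lower bounds hold unconditionally for
statistical query algorithms, and the exponent in the second threshold holds for
all algorithms under a standard cryptographic assumption.

Section~\ref{sec:model} describes the model and reduces learning to unbiased
estimation of the true class. In Section~\ref{sec:upper} we construct such an
estimator from $34q$ labels, first for independent votes and then for
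overdispersed votes. Section~\ref{sec:lower} contains the lower bounds, and
Section~\ref{sec:conclusion} discusses their scope.

\section{Repeated labelling}
\label{sec:model}
\subsection{Prior work}
Random classification noise was introduced by Angluin and Laird (1988). Kearns
(1998) showed that binary statistical query algorithms tolerate it, and efficient
algorithms for halfspaces were given by Blum et al.\ (1998) and Dunagan and Vempala
(2008). An invertible noise matrix can be removed in expectation by loss correction
(Natarajan et al., 2013; van Rooyen and Williamson, 2018). Our algorithms use this
principle. The new step is to obtain a bounded correction from a number of labels
that depends on neither $k$ nor $\sigma$. The linear independence of the
$(k-1)$-fold products of $k$ distinct distributions is familiar from the theory of
mixtures (Vandermeulen and Scott, 2019).

The closest lower bounds concern single labels. Besides Diakonikolas et al.\
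(2025a), there is a bound of the form $d^{\Omega(k)}$ for Gaussian features in
Diakonikolas et al.\ (2025b), and our construction shares with it the idea of a
circulant noise matrix that suppresses harmonics. Recent positive results for
multiclass linear classifiers restrict the feature distribution (Diakonikolas et
al., 2026). Parallel hyperplanes were used to encode hard periodic functions by
Klivans and Sherstov (2009) and Tiegel (2024). Our statistical query bound follows
the orthogonality argument of Blum et al.\ (1994). The cryptographic reduction uses
forms of modulus switching (Brakerski et al., 2013) and rejection sampling
(Diakonikolas et al., 2022).

Theory for repeated labels has mainly addressed statistical efficiency (Cheng et
al., 2022) and the consistency of surrogate losses (Cheng and Duchi, 2025). For
overdispersed votes we adopt the Dirichlet-Multinomial model of Ahfock and
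McLachlan (2021), with its mean set to a row of the noise matrix.

\subsection{Label noise}
Let $[k]=\{0,\ldots,k-1\}$. A matrix $W$ with rows $w_j\in\mathbb{R}^{d}$ defines
the linear classifier $f(x)=\arg\max_{j\in[k]}\langle w_j,x\rangle$. The feature
vector $X$ has an arbitrary unknown distribution, and the true class $Z=f(X)$ is
not observed. The learner receives independent examples $(X,Y)$, where
$Y=(Y_1,\ldots,Y_m)$.

\begin{assumption}
\label{assump:model}
Given $X$, the labels $Y_1,\ldots,Y_m$ are independent, with
$\pr(Y_l=y\mid X)=H_{Zy}$. The stochastic matrix $H$ is known, and for an integer
$q$ and some $\sigma>0$,
\[
H_{ii}\ge 1/q,\qquad H_{ii}-H_{ij}\ge\sigma\quad(i\ne j).
\]
For some $\gamma>0$, almost surely $X\neq0$ and
$\langle w_Z-w_j,X\rangle\ge\gamma\|W\|_F\|X\|_2>0$ for all $j\ne Z$.
\end{assumption}

We call $1/q$ the accuracy and $\sigma$ the separation. The margin $\gamma$ plays
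the role of numerical precision. Our algorithms depend only on $\log(1/\gamma)$,
while our hard instances have $1/\gamma=\poly(d,k)$. A learner \emph{achieves
error} $\varepsilon$ if, with probability at least $2/3$, it outputs a classifier
$g$ with $\pr\{g(X)\ne Z\}\le\varepsilon$. The lower bounds do not require $g$ to be
linear. Since
\[
\sigma\,\pr\{g(X)\ne Z\}\le\pr\{g(X)\ne Y_1\}-\pr\{f(X)\ne Y_1\}\le\pr\{g(X)\ne Z\},
\]
our results also apply to the excess error on noisy labels. The first inequality
shows that empirical risk minimisation achieves error $\varepsilon$ from
$\widetilde O\{dk/(\sigma\varepsilon)^2\}$ singly labelled examples
(Shalev-Shwartz and Ben-David, 2014, Chapter 29). The obstacles below are therefore
computational.

A \emph{statistical query} specifies a function $\phi$ of one example, with values
in $[-1,1]$, and a tolerance $\tau$. The answer is an arbitrary number within
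$\tau$ of $\E\phi$. A query may depend jointly on $X$ and all $m$ labels. An
algorithm has \emph{cost} $K$ if it makes at most $K$ queries, each with tolerance
at least $1/K$.

\subsection{Unbiased correction}
A \emph{corrector with bound} $B$ is a family of functions
$T_i:[k]^m\to[-B,B]$ such that
\begin{equation}
\label{eq:corrector}
\E\{T_i(Y)\mid X\}=\ind(Z=i)\qquad(i\in[k]).
\end{equation}
We use the following result of Dunagan and Vempala (2008), in the form given by
Balcan and Feldman (2015). For any distribution on $\mathbb{R}^{D}$ labelled
without noise by a homogeneous halfspace with normalised margin $\gamma$, a
statistical query algorithm finds, with high probability, a homogeneous halfspace
with error at most $\varepsilon$. Its running time and inverse tolerance are
$\poly\{D,1/\varepsilon,\log(1/\gamma)\}$.

\begin{lemma}
\label{lem:learn}
Given a corrector with bound $B$, a linear classifier with error $\varepsilon$ can
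be learned using $B^2\poly\{d,k,1/\varepsilon,\log(1/\gamma)\}$ examples,
evaluations of the corrector and other operations.
\end{lemma}
\begin{proof}
By \eqref{eq:corrector}, $\E\phi(X,Z)=\E\sum_i\phi(X,i)T_i(Y)$. If $|\phi|\le1$, the
sum is bounded by $kB$. By Hoeffding's inequality, a query about the clean pair
$(X,Z)$ can be answered from $O\{k^2B^2\tau^{-2}\log(1/\delta)\}$ fresh examples,
with failure probability $\delta$.

We now use Kesler's reduction to two classes. Let $u_j$ be the unit vectors of
$\mathbb{R}^k$, let $J$ be uniform on $[k]\setminus\{Z\}$, and let $\zeta$ be an
independent uniform sign. The vector $V=\zeta(u_Z-u_J)\otimes X$ satisfies
$\zeta=\mathrm{sign}\langle W,V\rangle$ with margin $\gamma/\sqrt2$. A query about
$(V,\zeta)$ becomes a query about $(X,Z)$ on averaging over $J$ and $\zeta$. We can
therefore find a halfspace $\widehat W$ with error at most $\varepsilon/(2k)$ on
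$(V,\zeta)$. If the classifier defined by $\widehat W$ errs at $X$, then
$\langle\widehat w_Z-\widehat w_j,X\rangle\le0$ for some $j\neq Z$, so the
halfspace errs for at least one of the $2(k-1)$ values of $(J,\zeta)$. Hence the
classifier has error at most $\varepsilon$.
\end{proof}

The first part of the proof applies to any statistical query learner, so the upper
bounds below are not specific to linear classifiers. We will twice use the
elementary bound
\begin{equation}
\label{eq:dominance}
\min_j\Big(M_{jj}-\sum_{l\ne j}|M_{jl}|\Big)\ge\delta>0
\quad\Longrightarrow\quad\|Mv\|_\infty\ge\delta\|v\|_\infty\ \text{ for all }v,
\end{equation}
which follows by examining a coordinate at which $|v_j|$ is largest.

\begin{lemma}
\label{lem:vote}
If $m\ge8/\sigma^2$, a corrector with bound $2$ can be computed in $\poly(k,m)$
operations.
\end{lemma}
\begin{proof}
Let $h_i$ be row $i$ of $H$, let $\widehat h$ be the vector of vote proportions,
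and let $\widehat Z$ be the plurality label, with ties going to the smallest index.
Given $Z=i$, we have $\E\|\widehat h-h_i\|_2^2\le1/m$, and $\widehat Z\ne i$
implies $\|\widehat h-h_i\|_2^2\ge\sigma^2/2$. By Markov's inequality the matrix
$G_{ij}=\pr(\widehat Z=j\mid Z=i)$ has diagonal entries at least $3/4$. By
\eqref{eq:dominance}, $T_i=(G^{-1})_{\widehat Zi}$ is a corrector with bound $2$.
Each $G_{ij}$ can be computed by summing, over the winning count, a coefficient of
a product of truncated exponential series.
\end{proof}

\section{Sufficient group sizes}
\label{sec:upper}
\subsection{Independent votes}
The idea is to form $T_i$ as a product of statistics based on disjoint labels. Each
factor has mean one under class $i$, and each other class gives mean zero to at
least one factor. Using a separate factor for every class requires $k-1$ labels. We
show that all but $2q$ of the classes can be arranged in $O(q)$ groups, each of
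which is removed by a single label.

The grouping comes from the next lemma. It is an algorithmic version of the
eigenvector argument for majority colourings of directed graphs (Gir\~ao et al.,
2017; Knox and \v S\'amal, 2018).

\begin{lemma}
\label{lem:colour}
Let $A$ be a nonnegative $n\times n$ matrix with zero diagonal and row sums at most
one. For any integer $s\ge1$, the indices can be partitioned in $\poly(n,s)$
operations into $s$ groups, possibly empty, such that
$\sum_{l\in I}A_{jl}\le4/s$ for every group $I$ and every $j\in I$.
\end{lemma}
\begin{proof}
Let $\mu$ solve $\mu_j=1+\frac12\sum_l\mu_lA_{lj}$. The Neumann series for this
system converges, and gives $\mu_j\ge1$ and $\sum_j\mu_j\le2n$. For a partition,
let $\Phi\in[0,2n]$ be the sum of $\mu_jA_{jl}$ over ordered pairs in the same
group. The pairs involving a given $j$ have total weight
$\sum_l(\mu_jA_{jl}+\mu_lA_{lj})\le3\mu_j$, so some group accounts for at most
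$3\mu_j/s$ of this weight. If $j$ violates the conclusion, its present group
accounts for more than $4\mu_j/s$. Moving $j$ then reduces $\Phi$ by more than
$1/s$. From any initial partition, the process stops within $2ns$ moves.
\end{proof}

\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{assump:model}, if $m\ge34q$ then a corrector with bound
\[
B=(11q)^{34q}\max\{1,(m\sigma^2)^{-2q}\}
\]
can be constructed and evaluated in $\poly(k,m)$ operations. In particular, for
fixed $q$, linear classifiers can be learned from $34q$ labels per example in time
$\poly\{d,k,1/\sigma,1/\varepsilon,\log(1/\gamma)\}$.
\end{theorem}
\begin{proof}
Fix $i$, and write $\E_j$ and $\pr_j$ for expectation and probability given $Z=j$.
Divide the other classes into
\[
\mathcal N=\{j\ne i:H_{ij}>1/(2q)\},\qquad
\mathcal F=\{j\ne i:H_{ij}\le1/(2q)\}.
\]
Since row $i$ sums to one, $|\mathcal N|<2q$.

We first treat $\mathcal F$. For $j,l\in\mathcal F$ put $M_{jl}=H_{jl}-H_{il}$. Then
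$M_{jj}\ge1/(2q)$ and $\sum_l|M_{jl}|\le2$. Apply Lemma~\ref{lem:colour} with
$s=32q$ to the off-diagonal entries $|M_{jl}|/2$. For each resulting group $I$, the
off-diagonal absolute row sums of $(M_{jl})_{j,l\in I}$ are at most $1/(4q)$. By
\eqref{eq:dominance} there is a vector $v\in\mathbb{R}^k$, supported on $I$, with
\[
\sum_{l\in I}M_{jl}v_l=-1\quad(j\in I),\qquad\|v\|_\infty\le4q.
\]
Define a function of one label by
\begin{equation}
\label{eq:factor}
g_I(y)=1+v_y-\sum_lH_{il}v_l .
\end{equation}
It satisfies $\E_ig_I=1$, $\E_jg_I=0$ for all $j\in I$, and $|g_I|\le9q$. These
factors use at most $32q$ labels.

We next treat $\mathcal N$. Allocate $b=\lfloor(m-32q)/(2q)\rfloor\ge1$ further
labels to each $j\in\mathcal N$, and note that $m\le36qb$. The separation condition
gives $(H_{ii}-H_{ji})+(H_{jj}-H_{ij})\ge2\sigma$, so some label $y$ has
$|H_{iy}-H_{jy}|\ge\sigma$. The two Bernoulli laws with these parameters have
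Hellinger affinity at most $(1-\sigma^2)^{1/2}$. The laws of the number of votes
for $y$ among $b$ labels are therefore at total variation distance
\[
\Delta\ge1-\exp(-b\sigma^2/2)\ge\tfrac13\min(1,b\sigma^2).
\]
Let $E$ be the event that the observed count is more probable under $i$ than under
$j$, so that $\pr_i(E)-\pr_j(E)=\Delta$. Then $g_j=\{\ind(E)-\pr_j(E)\}/\Delta$
satisfies $\E_ig_j=1$, $\E_jg_j=0$ and $|g_j|\le108q\max\{1,(m\sigma^2)^{-1}\}$.

Let $T_i$ be the product of all the factors, each evaluated on its own labels. By
conditional independence, $\E_jT_i=\ind(j=i)$. The bound follows from
$(9q)^{32q}(108q)^{2q}\le(11q)^{34q}$, and the last assertion follows from
Lemma~\ref{lem:learn}.
\end{proof}

\begin{remark}
If $B$ may depend arbitrarily on $H$, then $2q-1$ labels suffice. Take a nonempty
$U\subseteq[k]\setminus\{i\}$, and let $r\ge2$ be the rank of the rows indexed by
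$U\cup\{i\}$. The corresponding principal submatrix has at most $r$ nonzero
eigenvalues, each of modulus at most one, so $(|U|+1)/q\le r$. Thus
$|U|\le qr-1\le(2q-1)(r-1)$, and $r-1$ is the rank of $\{h_j-h_i:j\in U\}$. By the
theorem of Edmonds (1965), a family of vectors can be partitioned into $s$
independent sets if every subfamily has size at most $s$ times its rank. Each of
the $2q-1$ independent sets yields a factor of the form \eqref{eq:factor}.
\end{remark}

\subsection{Overdispersed votes}
Annotators may share a misreading of an item. This can be represented by a random
effect,
\begin{equation}
\label{eq:dm}
p\mid X\sim\text{Dirichlet}(\alpha_0h_Z),\qquad
Y_1,\ldots,Y_m\mid p,X\ \text{ independent with law }p,
\end{equation}
where $\alpha_0>0$ is known. Even infinitely many votes then reveal only $p$, and
the plurality error need not tend to zero with $m$. Nevertheless, the group size in
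Theorem~\ref{thm:upper} remains sufficient.

\begin{theorem}
\label{thm:dm}
Replace the label distribution in Assumption~\ref{assump:model} by \eqref{eq:dm},
and let $m=34q$. There is a corrector with bound $(1+m/\alpha_0)^mB$, where $B$ is
as in Theorem~\ref{thm:upper}. For fixed $q$, linear classifiers can be learned in
time $\poly\{d,k,1/\sigma,1+1/\alpha_0,1/\varepsilon,\log(1/\gamma)\}$.
\end{theorem}
\begin{proof}
Write $x^{(r)}=x(x+1)\cdots(x+r-1)$, and let $S(n,r)$ denote the Stirling numbers
of the second kind. We use the identities
\begin{equation}
\label{eq:stirling}
x^n=\sum_r(-1)^{n-r}S(n,r)x^{(r)}=\sum_rS(n,r)\,x(x-1)\cdots(x-r+1).
\end{equation}
For a partition $\mathcal P$ of $\{1,\ldots,m\}$, order the blocks by their least
elements, and let $Y^{\mathcal P}$ be the word with $Y_l$ in every position of
block $l$. For any $T:[k]^m\to\mathbb{R}$, define
\[
T^*(Y)=\alpha_0^{-m}\sum_{\mathcal P}(-1)^{m-|\mathcal P|}
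\alpha_0^{(|\mathcal P|)}\,T(Y^{\mathcal P}).
\]
We claim that, given $Z=j$, the mean of $T^*$ under \eqref{eq:dm} equals the mean of
$T$ under independent votes. By linearity it is enough to take $T$ to be the
indicator of one word, in which label $y$ occurs $n_y$ times. A partition
contributes only if this word is constant on its blocks. If $r_y$ of the blocks
carry label $y$, the formula for Dirichlet moments gives
\[
\alpha_0^{(|\mathcal P|)}\,\E_jT(Y^{\mathcal P})=\prod_y(\alpha_0H_{jy})^{(r_y)}.
\]
There are $\prod_yS(n_y,r_y)$ such partitions. By the first identity in
\eqref{eq:stirling},
\[
\E_jT^*=\alpha_0^{-m}\prod_y\sum_r(-1)^{n_y-r}S(n_y,r)(\alpha_0H_{jy})^{(r)}
=\prod_yH_{jy}^{n_y},
\]
as claimed. The second identity, with $x=\alpha_0+m$, gives
$\sum_rS(m,r)\alpha_0^{(r)}\le(\alpha_0+m)^m$. Hence the functions $T_i^*$ form a
corrector with the stated bound. Each requires at most $m^m$ evaluations of $T_i$,
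and Lemma~\ref{lem:learn} applies.
\end{proof}

\section{Necessary group sizes}
\label{sec:lower}
\subsection{A periodic noise matrix}
All of the lower bounds use one construction. Fix integers $L,t\ge1$ and a number
$0<\rho\le1$, and put
\[
P=13L,\qquad k=Pt+1,\qquad\omega=t/k,\qquad\chi(\theta)=\exp(2\pi\mathrm{i}\theta).
\]
Since $t$ and $k$ are coprime, the points $\omega j$ for $j\in[k]$ are, modulo one,
the $k$ multiples of $1/k$. Therefore
\begin{equation}
\label{eq:H}
H_{jy}=\frac{1+\rho\cos\{2\pi\omega(j-y)\}}{k}
\end{equation}
is a stochastic matrix with accuracy at least $1/k$. As
$1-\cos(2\pi/k)>8/k^2$, it has separation at least $\sigma=8\rho/k^3$. The feature
distribution is chosen to cancel the first $L$ harmonics of $\omega$.

\begin{lemma}
\label{lem:nu}
There is a distribution $\nu$ on $\{0,\ldots,P\}$ with
$\sum_x\nu(x)\chi(\ell\omega x)=0$ for $1\le|\ell|\le L$.
\end{lemma}
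\begin{proof}
Otherwise the separating hyperplane theorem gives a real trigonometric polynomial
$R$ of period one, with degree at most $L$ and mean zero, such that
$R(\omega x)>0$ for $x=0,\ldots,P$. These points divide the circle into arcs of
length at most $\omega$, because $1-P\omega=1/k\le\omega$. On each arc, the negative
part $R_-$ is at most the integral of $|R'|$ over that arc. Bernstein's inequality
in $L^1$ states that $\|R'\|_1\le2\pi L\|R\|_1$ (Zygmund, 1959, Chapter X), so
\[
\|R_-\|_1\le\omega\|R'\|_1\le2\pi L\omega\|R\|_1=4\pi L\omega\|R_-\|_1 .
\]
This is impossible, since $\|R_-\|_1>0$ and $4\pi L\omega<4\pi/13<1$.
\end{proof}

Let $X_1,\ldots,X_d$ be independent with law $\nu$, and append a constant feature
equal to one. For $S\subseteq\{1,\ldots,d\}$ with $|S|\le t$, define
\[
f_S(x)=\sum_{i\in S}x_i=\arg\max_{j\in[k]}\Big(j\sum_{i\in S}x_i-\frac{j^2}{2}\Big).
\]
This is a linear classifier. Its winning score leads by at least $1/2$, so
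$1/\gamma=\poly(d,k)$. Relative to the uniform distribution on $[k]^m$, the labels
have conditional density $\Lambda(\omega f_S(x),y)$, where
\begin{equation}
\label{eq:lambda}
\Lambda(\theta,y)=\prod_{l=1}^m\big[1+\rho\cos\{2\pi(\theta-\omega y_l)\}\big]
=\sum_{|\ell|\le m}c_\ell(y)\chi(\ell\theta).
\end{equation}
The second equality defines $c_\ell$, and we set $c_\ell=0$ for $|\ell|>m$. For
uniform $y$, direct calculation gives
\begin{equation}
\label{eq:kernel}
\E_y\{\Lambda(\theta,y)\Lambda(\theta',y)\}
=\big[1+\tfrac12\rho^2\cos\{2\pi(\theta-\theta')\}\big]^m .
\end{equation}
The labels thus carry no information about harmonics above $m$, and little about
high harmonics when $m\rho^2$ is small.

\subsection{Statistical queries}
\begin{theorem}
\label{thm:sq}
Let $L\ge7$, $k=13Lt+1$ and $N=\binom dt\ge64$, and suppose that
$\lambda=k^6m\sigma^2/64\le1$. Take $\rho=k^3\sigma/8$ in \eqref{eq:H}. Any
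statistical query learner that achieves error $1/4$ for every $f_S$ has cost
\[
K\ge\min\big\{\tfrac14N^{1/3},\ \tfrac12\lambda^{-L/2}\big\}.
\]
If $m\le L$, then $K\ge\frac14N^{1/3}$. These bounds hold even if the learner knows
the feature distribution.
\end{theorem}
\begin{proof}
Note that $\lambda=m\rho^2$, so $\rho\le1$. Inner products and norms are taken with
$x\sim\nu^{d}$ and $y$ uniform and independent of $x$, and $S$ ranges over the $N$
sets of size $t$. Put $\chi_{S,\ell}(x)=\prod_{i\in S}\chi(\ell\omega x_i)$. By
Lemma~\ref{lem:nu}, for each fixed $\ell$ with $1\le|\ell|\le L$ these $N$ functions
are orthonormal.

The right side of \eqref{eq:kernel} depends only on $\theta-\theta'$. It follows
that the $c_\ell$ are mutually orthogonal, and that $\|c_\ell\|^2$ is the $\ell$th
Fourier coefficient of $\{1+\frac12\rho^2\cos(2\pi\theta)\}^m$. The Fourier
coefficients of $\cos^r(2\pi\theta)$ are nonnegative, sum to one and vanish for
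$|\ell|>r$. Hence
\begin{equation}
\label{eq:tail}
\sum_\ell\|c_\ell\|^2\le e^{\lambda/2}\le2,\qquad
\sum_{|\ell|>L}\|c_\ell\|^2\le\sum_{r>L}\binom mr\Big(\frac{\rho^2}{2}\Big)^r
\le\lambda^L,
\end{equation}
and the second sum is zero if $m\le L$. By \eqref{eq:lambda}, the density of an
example under $f_S$ is $c_0+G_S+R_S$, where
\[
G_S=\sum_{1\le|\ell|\le L}c_\ell\chi_{S,\ell},\qquad
R_S=\sum_{|\ell|>L}c_\ell\chi_{S,\ell}.
\]
The $G_S$ are mutually orthogonal, with $\|G_S\|^2\le2$. Suppose that $m\le L$ or
that $K\le\frac12\lambda^{-L/2}$. In either case \eqref{eq:tail} gives
$\|R_S\|\le1/(2K)$.

Fix the learner's random bits, and answer each query $\phi$ with
$\langle\phi,c_0\rangle$. This answer is valid for $f_S$ unless
$|\langle\phi,G_S\rangle|>1/(2K)$. By Bessel's inequality there are at most $8K^2$
such sets for each query. Thus all the answers are valid for all but $8K^3$ sets,
and they lead to a classifier $g$ that does not depend on $S$.

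To bound the accuracy of $g$, we use the Fej\'er kernel
\begin{equation}
\label{eq:fejer}
F(\theta)=\sum_{|\ell|\le L}\Big(1-\frac{|\ell|}{L+1}\Big)\chi(\ell\theta),
\end{equation}
which is nonnegative and has $F(0)=L+1$. We have
$\ind(g=f_S)\le F\{\omega(f_S-g)\}/(L+1)$. For $1\le|\ell|\le L$, Bessel's
inequality shows that the average over $S$ of
$|\langle\chi_{S,\ell},\chi(\ell\omega g)\rangle|$ is at most $N^{-1/2}$. Therefore
\[
\frac1N\sum_S\pr\{g(X)=f_S(X)\}\le\frac1{L+1}+\frac1{\sqrt N}\le\frac14,
\]
so $g$ has error at most $1/4$ for no more than half of the sets. Consider the
oracle that gives the above answer whenever it is valid. Averaging over $S$ and the
random bits, the success probability against it is at most $1/2+8K^3/N$. This must
be at least $2/3$, which gives $K^3\ge N/48$.
\end{proof}

\begin{corollary}
\label{cor:sq}
The following hold for statistical query learners that achieve error $1/4$.
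\begin{enumerate}
\item[(a)] Let $t=\lfloor(q-1)/\{13\max(m,7)\}\rfloor\ge1$. There is a noise matrix
with accuracy at least $1/q$ and positive separation, not depending on $d$, for
which the cost is at least $\frac14\binom dt^{1/3}$ whenever $\binom dt\ge64$.
\item[(b)] Fix an integer $C\ge1$, and let $q=k=78CL+1$ with $L\ge7$. If the cost is
at most $d^C\Psi(k,m,\sigma)$ for all $d$, then for sufficiently small $m\sigma^2$,
\[
\Psi(k,m,\sigma)\ge c\,(q^6m\sigma^2)^{-(q-1)/(312C)},
\]
where $c>0$ depends only on $C$.
\item[(c)] If $m\le\sigma^{-2}/\log^7(1/\sigma)$, the cost is not bounded by any
polynomial in $d$, $k$, $1/\sigma$ and $1/\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $L=\max(m,7)$ and $\rho=m^{-1/2}$, so that $k\le q$ and $\lambda=1$.

For (b), take $t=6C$ and $d=\lfloor\lambda^{-L/(4C)}\rfloor$. Since
$N^{1/3}\ge(d/t)^{2C}$, Theorem~\ref{thm:sq} gives
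$\Psi\ge\min\{d^C/(4t^{2C}),\lambda^{-L/4}/2\}\ge c\lambda^{-L/4}$.

For (c), let $\sigma\to0$ and take $d=\lceil1/\sigma\rceil$,
$t=\lfloor(\log d)^{1/13}\rfloor$ and $L=\lceil t\log d\rceil$. Then
$k=O(t^2\log d)$ and $\lambda=O(t^{12}/\log d)\to0$. Both terms in
Theorem~\ref{thm:sq} are $d^{\Omega(t)}$, whereas $k$, $1/\sigma$ and $1/\gamma$
are polynomial in $d$.
\end{proof}

Part (a) shows that the order $q$ of the group size in Theorem~\ref{thm:upper} is
necessary for a fixed polynomial dependence on $d$. Part (b) shows that the exponent
of $m\sigma^2$ in that theorem also has the correct order. Part (c) matches
Lemma~\ref{lem:vote} up to logarithmic factors.

\subsection{General algorithms}
We now remove the restriction to statistical queries, using learning with errors
(LWE) with a binary secret.

\begin{assumption}
\label{assump:lwe}
Let $Q=n^3$, and let $S$ be a uniformly random subset of $\{1,\ldots,n\}$. An LWE
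sample is a pair $(a,b)$, where $a$ is uniform on $\{0,1/Q,\ldots,(Q-1)/Q\}^n$ and
$b=\sum_{i\in S}a_i+\xi\pmod1$. The error $\xi$ is independent and normal, with mean
zero and standard deviation $1/(10n)$. No randomised polynomial-time algorithm can
distinguish, with constant advantage, polynomially many such samples from samples in
which $b$ is uniform on $[0,1)$ and independent of $a$.
\end{assumption}

This is the usual regime of polynomial modulus and inverse-polynomial noise, which
is supported by reductions from worst-case lattice problems (Regev, 2009; Brakerski
et al., 2013).

\begin{theorem}
\label{thm:lwe}
Suppose that Assumption~\ref{assump:lwe} holds, and fix $0<\eta<2$. No learner that
receives $m\le\sigma^{-2+\eta}$ labels per example and runs in time
$\poly(d,k,1/\sigma,1/\gamma)$ achieves error $1/4$ for all instances satisfying
Assumption~\ref{assump:model}. The learner may output any classifier that can be
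evaluated in polynomial time.
\end{theorem}
\begin{proof}
Use the construction with $d=t=n$ and $L=4n^2$, so that $k=52n^3+1$. Take
$\sigma=n^{-20/\eta}$ and $\rho=k^3\sigma/8$. For large $n$,
\begin{equation}
\label{eq:small}
m\rho^2\le k^6n^{-20}/64\le1/n,\qquad Q>L+n .
\end{equation}
All parameters are polynomial in $n$. We convert LWE samples into examples for
$f_S$, supposing for the moment that $|S|$ is known.

We first generate the features. Given $(a,b)$, draw the coordinates $X_i$
independently, with
\[
\pr(X_i=x\mid a,b)=\nu(x)F(a_i-\omega x),
\]
where $F$ is the kernel \eqref{eq:fejer}. These probabilities sum to one by
Lemma~\ref{lem:nu}. Since $Q>L+n$, averaging over the grid of values of $a_i$ shows
that $X_i\sim\nu$ and that
\[
\E[\chi\{\ell(a_i-\omega X_i)\}\mid X_i]=1-|\ell|/(L+1)\qquad(|\ell|\le n).
\]
The pairs $(a_i,X_i)$ are independent of each other and of $\xi$. Hence, for
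$|\ell|\le n$,
\begin{equation}
\label{eq:psi}
\E\{\chi(\ell b)\mid X\}=\psi_\ell\,\chi\{\ell\omega f_S(X)\},\qquad
\psi_\ell=\Big(1-\frac{|\ell|}{L+1}\Big)^{|S|}
\exp\Big(-\frac{2\pi^2\ell^2}{100n^2}\Big).
\end{equation}
Here $\psi_0=1$ and $\psi_\ell\ge\frac34\exp(-\pi^2/50)\ge\frac12$.

We next generate the labels. Call $y\in[k]^m$ \emph{regular} if
$\rho|\sum_l\chi(\omega y_l)|\le1/100$. By Hoeffding's inequality and
\eqref{eq:small}, a uniform $y$ fails to be regular with probability
$e^{-\Omega(n)}$. The same is true under each density $\Lambda(\theta,\cdot)$, by
the Cauchy--Schwarz inequality and \eqref{eq:kernel}. As a function of
$z=\chi(\theta)$, the product \eqref{eq:lambda} is the Laurent polynomial
\[
\prod_{l=1}^m(1+v_l),\qquad
v_l=\tfrac12\rho\{z\chi(-\omega y_l)+z^{-1}\chi(\omega y_l)\}.
\]
For regular $y$ and complex $z$ with $1/2\le|z|\le2$, we have
$|v_l|\le2\rho\le1/2$, $|\sum_lv_l|\le1/50$ and $\sum_l|v_l|^2\le4/n$. Since
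$|\log(1+v)-v|\le|v|^2$ for $|v|\le1/2$, the product is within $1/20$ of one on this
annulus when $n$ is large. Cauchy's estimates give
\begin{equation}
\label{eq:cauchy}
|c_\ell(y)-\ind(\ell=0)|\le2^{-|\ell|}/20 .
\end{equation}
Define the real number
\[
\widetilde\Lambda(b,y)=\sum_{|\ell|\le n}c_\ell(y)\chi(\ell b)/\psi_\ell .
\]
By \eqref{eq:cauchy}, $|\widetilde\Lambda(b,y)-1|\le1/4$ for regular $y$. Draw $y$
uniformly. If it is regular, accept $(X,y)$ with probability
$\widetilde\Lambda(b,y)/2$. If the pair is not accepted, begin again with a new LWE
sample. For regular $y$, \eqref{eq:psi} and \eqref{eq:cauchy} give
\[
\big|\E\{\widetilde\Lambda(b,y)\mid X,y\}-\Lambda(\omega f_S(X),y)\big|
\le\sum_{|\ell|>n}|c_\ell(y)|\le2^{-n}.
\]
The acceptance probability is therefore within $e^{-\Omega(n)}$ of $1/2$, and an
accepted pair is within total variation distance $e^{-\Omega(n)}$ of an example for
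$f_S$ with $m$ independent labels.

Finally we construct the distinguisher. For each of the $n+1$ possible values of
$|S|$, run the learner on the converted samples, enforcing its time bound, and let
$g$ be the output. On $n$ fresh samples, generate $X$ as above and compute the
average of $\cos[2\pi\{b-\omega g(X)\}]$. Report LWE if any of these averages
exceeds $1/8$. For LWE samples and the correct value of $|S|$, the classifier has
error at most $1/4$ with probability $2/3-o(1)$. In that case, by \eqref{eq:psi},
each term has mean
\[
\psi_1\,\E\cos[2\pi\omega\{f_S(X)-g(X)\}]\ge\tfrac12\big(\tfrac34-\tfrac14\big)
=\tfrac14 .
\]
If $b$ is uniform and independent of $a$, each term has mean zero for every $g$. By
Hoeffding's inequality, the advantage is at least $2/3-o(1)$.

The coefficients $c_\ell$ are obtained by polynomial multiplication, and linear
programming gives a distribution that satisfies Lemma~\ref{lem:nu} up to an
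exponentially small error. Working to polynomially many bits therefore changes the
simulated distributions by a negligible amount. The distinguisher runs in polynomial
time, contrary to Assumption~\ref{assump:lwe}.
\end{proof}

\begin{remark}
The lower bounds also hold for the overdispersed model \eqref{eq:dm}. In its urn
representation (Blackwell and MacQueen, 1973), vote $l$ is a fresh draw from $h_Z$
with probability $\alpha_0/(\alpha_0+l-1)$, and is otherwise a copy of a uniformly
chosen earlier vote. Overdispersed votes can thus be simulated from independent
ones. The number of fresh draws is a sum of independent indicators with mean at most
$1+\alpha_0(1+\log m)$. If $\alpha_0\le\sigma^{-2+\eta}$ and $m=\poly(1/\sigma)$, a
Chernoff bound shows that it exceeds $\sigma^{-2+\eta/2}$ with negligible
probability. Theorem~\ref{thm:lwe}, applied with $\eta/2$, then rules out a fully
polynomial learner for every polynomial group size.
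\end{remark}

\section{Conclusion}
\label{sec:conclusion}
Repeated labelling has a computational benefit that additional singly labelled
examples cannot supply. For annotators with accuracy $1/q$, a group of order $q$
permits an unbiased correction whose size does not depend on the number of classes.
This gives a polynomial-time learner for fixed $q$, even when the group is far too
small for its plurality vote to be reliable. When $q$ is allowed to grow, the
variance of the correction reflects a real barrier, and a fully polynomial learner
requires $\sigma^{-2+o(1)}$ labels per example.

Our thresholds are worst-case statements over noise matrices with a given accuracy
or separation, and they do not classify individual matrices. In particular, the
bound $d^{\Omega(q/m)}$ is superpolynomial only when $q/m$ grows. We have not decided
whether a fixed matrix can require superpolynomial time with two labels per example.
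The constant in the first threshold and the logarithmic factor in the second also
remain undetermined.

The algorithms use the noise matrix, and Theorem~\ref{thm:dm} also uses the
overdispersion parameter. A useful extension would be to estimate these from the same
groups of $O(q)$ votes, with enough precision to retain polynomial running time.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Ahfock, D. and McLachlan, G. J. (2021). Harmless label noise and informative
soft-labels in supervised classification. arXiv:2104.02872.
\item Angluin, D. and Laird, P. (1988). Learning from noisy examples.
\emph{Machine Learning}, 2.
\item Balcan, M.-F. and Feldman, V. (2015). Statistical active learning algorithms
for noise tolerance and differential privacy. \emph{Algorithmica}, 72.
\item Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via P\'olya
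urn schemes. \emph{Annals of Statistics}, 1.
\item Blum, A., Frieze, A., Kannan, R. and Vempala, S. (1998). A polynomial-time
algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 22.
\item Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S.
(1994). Weakly learning DNF and characterizing statistical query learning using
Fourier analysis. \emph{STOC}.
\item Brakerski, Z., Langlois, A., Peikert, C., Regev, O. and Stehl\'e, D. (2013).
Classical hardness of learning with errors. \emph{STOC}.
\item Cheng, C., Asi, H. and Duchi, J. (2022). How many labelers do you have? A
closer look at gold-standard labels. arXiv:2206.12041.
\item Cheng, C. and Duchi, J. (2025). Some robustness properties of label cleaning.
arXiv:2509.11379.
\item Diakonikolas, I., Kane, D. M., Manurangsi, P. and Ren, L. (2022).
Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}.
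\item Diakonikolas, I., Ma, M., Ren, L. and Tzamos, C. (2025a). Statistical query
hardness of multiclass linear classification with random classification noise.
\emph{ICML}.
\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025b). Robust
learning of multi-index models via iterative subspace approximation. \emph{FOCS}.
\item Diakonikolas, I., Iakovidis, G. and Ma, M. (2026). Polynomial-time robust
multiclass linear classification under Gaussian marginals. arXiv:2605.21428.
\item Dorner, F. E. and Hardt, M. (2024). Don't label twice: quantity beats quality
when comparing binary classifiers on a budget. \emph{ICML}.
\item Dunagan, J. and Vempala, S. (2008). A simple polynomial-time rescaling
algorithm for solving linear programs. \emph{Mathematical Programming}, 114.
\item Edmonds, J. (1965). Minimum partition of a matroid into independent subsets.
\emph{Journal of Research of the National Bureau of Standards}, 69B.
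\item Gir\~ao, A., Kittipassorn, T. and Popielarz, K. (2017). Generalized majority
colourings of digraphs. \emph{Combinatorics, Probability and Computing}, 26.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries.
\emph{Journal of the ACM}, 45.
\item Klivans, A. R. and Sherstov, A. A. (2009). Cryptographic hardness for learning
intersections of halfspaces. \emph{Journal of Computer and System Sciences}, 75.
\item Knox, F. and \v S\'amal, R. (2018). Linear bound for majority colourings of
digraphs. \emph{Electronic Journal of Combinatorics}, 25.
\item Natarajan, N., Dhillon, I. S., Ravikumar, P. and Tewari, A. (2013). Learning
with noisy labels. \emph{NeurIPS}.
\item Regev, O. (2009). On lattices, learning with errors, random linear codes, and
cryptography. \emph{Journal of the ACM}, 56.
\item van Rooyen, B. and Williamson, R. C. (2018). A theory of learning with
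corrupted labels. \emph{Journal of Machine Learning Research}, 18.
\item Shalev-Shwartz, S. and Ben-David, S. (2014). \emph{Understanding Machine
Learning}. Cambridge University Press.
\item Sheng, V. S., Provost, F. and Ipeirotis, P. G. (2008). Get another label?
Improving data quality and data mining using multiple, noisy labelers. \emph{KDD}.
\item Tiegel, S. (2024). Improved hardness results for learning intersections of
halfspaces. \emph{COLT}.
\item Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to
nonparametric mixture models. \emph{Annals of Statistics}, 47.
\item Zygmund, A. (1959). \emph{Trigonometric Series}, 2nd edn. Cambridge University
Press.
\end{list}}

\end{document}
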